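\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{Sharp Analysis of Second Moment Matching\\ for Domain Adaptive Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many domain adaptation methods align the second moments of the \textit{source} and \textit{target} features. Jiang \emph{et al.} justified this for linear classifiers by bounding the gap between the two domains in a smooth loss. Their bound keeps a residual that survives perfect alignment. In this paper, we find the exact worst-case residual for the logistic loss, and then show that the residual disappears in high dimensions. Suppose that the features are well spread, their quadratic forms concentrate, and the labeling direction is random. Then, for the output of \emph{any} learning algorithm, the gap vanishes for all Lipschitz losses if and only if one bilinear form in the second moment difference vanishes and the unlabeled score magnitudes have the same limiting law. These conditions also control the 0-1 loss. For the Gibbs algorithm with any training set, we obtain a dimension-free bound on the 0-1 gap whose leading term depends only on the second moment difference and is exact.
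\end{abstract}

\section{Introduction}
A classifier is often deployed on a population other than the one that supplied its labels. Domain adaptation asks when a small error on the labeled \textit{source} domain guarantees a small error on the unlabeled \textit{target} domain. The difference between the two second moment matrices is one of the cheapest measures of the shift, so it is useful to know exactly what it controls.

Several algorithms are built on this measure. CORAL \cite{sun} transforms the source features to have the target covariance, and the method in \cite{peng} aligns moments across several sources. Jiang \emph{et al.}~\cite{jiang} learn a linear feature map that shrinks the second moment difference. Their main theorem, our starting point, bounds the gap in a smooth loss by the Frobenius norm of this difference together with terms that alignment does not reduce.

The theory goes back to the disagreement bound of Ben-David \emph{et al.}~\cite{bendavid}. For the squared loss, the discrepancy of linear predictors is determined by second moments \cite{mansour}. Guarantees for classification have needed more. In \cite{zellinger}, the densities must be smooth and close to maximum entropy densities with independent coordinates. In \cite{ksv,chandra}, moments are matched up to a degree that grows with the accuracy. The bounds in \cite{hemati,chen} use Hessians of the risk at an optimal predictor and carry a local remainder. A related literature studies when high-dimensional features behave like Gaussian ones. This holds for a random projection \cite{df}, and conditional means given that projection are nearly linear \cite{hall}. Montanari and Saeed \cite{ms} proved universality for empirical risk minimization when the sample size is proportional to the dimension and the parameters lie in a set of nearly Gaussian directions. Yaakoubi \emph{et al.}~\cite{yaak} described the possibly non-Gaussian scores of such minimizers.

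We strengthen the theorem of \cite{jiang} in three steps. Theorem~\ref{thm:worst} gives its optimal worst-case form, without densities or dependence on the dimension. Theorem~\ref{thm:all}, our main result, removes the residual in high dimensions and characterizes when the gap vanishes. Unlike the universality results above, it allows the classifier to depend arbitrarily on the labeling vector and on both domains. Theorem~\ref{thm:gibbs} gives an explicit bound for the 0-1 loss of the Gibbs algorithm at every sample size. The last two theorems use a random labeling direction and a concentration condition, which \cite{jiang} does not assume. Theorem~\ref{thm:worst} shows that the residual cannot be removed without some additional hypothesis.

\section{Theoretic Analysis and New Bounds}
\subsection{Notations and Background}
Let $S$ and $T$ be the source and target distributions on $\mathbb{R}^d$. For $D\in\{S,T\}$, write $E_D$ for expectation over $\x\sim D$, and put
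\[
E_{S-T}=E_S-E_T,\qquad M_D=E_D[\x\x^T],\qquad \Delta M=M_S-M_T .
\]
The symbol $\E$ denotes expectation over all other randomness, and $N,N'$ are independent standard normal variables. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

A reference vector $\w^*$ assigns the labels $y^*=\sgn(\x^T\w^*)$, where $\sgn(0)=1$. Let $\epsilon_D(\w)$ be the probability under $D$ that $\sgn(\w^T\x)\ne y^*$. The target risk of $\w$ is at most its source risk, plus the two risks of $\w^*$, plus $|\epsilon_S(\w)-\epsilon_T(\w)|$ \cite{bendavid}. The analogue of the last term for a loss $l$ is the \emph{gap}
\[
\Gamma_l(\w)=E_{S-T}[\,l(y^*\w^T\x)\,].
\]
We write $\Gamma$ when $l$ is the logistic loss $\log(1+e^{-z})$. Derivatives of $\Gamma$ are taken with the labels fixed. For differentiable densities on a box, Theorem~1 of \cite{jiang} states
\begin{equation}\label{eq:old}
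|\Gamma_l(\w)|\le|\Gamma_l(\w^*)|+\tfrac12\|\w-\w^*\|^2\sqrt{C_1+C_2\|\Delta M\|_F^2}.
\end{equation}
Both constants depend on the loss, the box and $\w^*$. The residual $C_1$ also involves the densities and their derivatives.

\subsection{Analysis of Second Moments for Linear Classifiers}
We begin with arbitrary bounded features. Other radii follow by scaling.

\begin{theorem}\label{thm:worst}
Let $S\neq T$ be supported on the unit ball of $\mathbb{R}^d$, $d\ge2$. Let $\tau=\sup_A|S(A)-T(A)|$ and $\delta=\|\Delta M\|$, so that $\delta\le\tau$. For all $\|\w\|,\|\w^*\|\le B$,
\begin{equation}\label{eq:worst}
|\Gamma(\w)|\le\big|\Gamma(\w^*)+\nabla\Gamma(\w^*)^T(\w-\w^*)\big|+\tfrac18\|\w-\w^*\|^2\,\Phi,
\end{equation}
where
\[
\Phi=\delta+\tau\max_{\delta/\tau\le a\le1}(1-a)\tanh^2(B\sqrt a/2)\ \le\ \delta+\tau\min\{1,B^2/16\}.
\]
For every $B>0$, $0<\tau\le1$ and $0\le\delta\le\tau$, no smaller number can replace $\Phi$, even among instances where the linear term is zero.
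\end{theorem}

If $\tau$ is unknown, it can be replaced by $1$. The linear term does not appear in \eqref{eq:old}, but it cannot be omitted in general (Section~\ref{sec:compare}). Since $\Phi>0$ when $\delta=0$, we next restrict the features.

\paragraph{Assumption.} In Theorems~\ref{thm:all} and~\ref{thm:gibbs}, all samples have unit length and $\w^*\sim\mathcal N(0,I_d)$, so the labeling direction is uniform. We measure the concentration of quadratic forms by
\[
\beta_D=\sup_{\|A\|\le1}E_D\big|\x^TA\x-\tr(AM_D)\big|,\qquad
\eta=\max_{D\in\{S,T\}}\big(\beta_D+\|M_D\|^{1/2}\big).
\]
Conditions of this kind come from random matrix theory \cite{bai}. They allow sparse, discrete and dependent features (Section~\ref{sec:dist}).

\begin{theorem}\label{thm:all}
(a) Let $d\to\infty$ with $\|M_D\|=O(1/d)$ and $\beta_D\to0$ for both domains. Let $\w$ be any random vector, depending arbitrarily on $\w^*$, such that $\|\w\|\le L\sqrt d$ with probability tending to one, for a constant $L$. Then $\Gamma_l(\w)\to0$ in probability for every Lipschitz $l$ if and only if both of the following hold in probability:
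\begin{itemize}
\item[(i)] $\w^T\Delta M\,\w^*\to0$;
\item[(ii)] the L\'evy distance between the laws of $|\w^T\x|$ under $S$ and under $T$ tends to $0$.
\end{itemize}
If (i) and (ii) hold and $|\w^TM_S\w^*|$ exceeds a positive constant with probability tending to one, then also $\epsilon_S(\w)-\epsilon_T(\w)\to0$ in probability.

(b) Let $\psi(z)=\log(2\cosh(z/2))$. For every $d$ and all $S,T$ on the unit sphere,
\[
\E\sup_{\w\ne0}\frac1{\|\w\|^2}\Big|\Gamma(\w)-E_{S-T}[\psi(\w^T\x)]+\frac{\w^T\Delta M\,\w^*}{\sqrt{2\pi}}\Big|^2
\le\frac1{10}\sum_{D\in\{S,T\}}E_{D\otimes D}[(\x^T\x')^4].
\]
\end{theorem}

Condition (i) holds whenever $d\|\Delta M\|\to0$. Condition (ii) compares two histograms of unlabeled scores. Thus the unknown labels affect the gap only through the second moments. Part (b) is a quantitative form of this statement for the logistic loss.

\subsection{Algorithm}
For one classical learner, no condition on the scores is needed. Take any finite set of training inputs, independent of $\w^*$ and labeled by it; a source sample of any size is an example. The \emph{Gibbs algorithm} \cite{opper} draws $\w$ from $\mathcal N(0,I_d)$ conditioned on classifying all of them correctly.

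\begin{theorem}\label{thm:gibbs}
For every $d$, all $S,T$ on the unit sphere and every such training set, the Gibbs classifier satisfies
\begin{equation}\label{eq:01}
\E|\epsilon_S(\w)-\epsilon_T(\w)|\le\frac1\pi\arccos\Big(1-\frac12\|\Delta M\|_*\Big)+14\,\eta^{1/4}.
\end{equation}
For every $1$-Lipschitz loss $l$, with an absolute constant $C$,
\begin{equation}\label{eq:lip}
\E|\Gamma_l(\w)|\le\frac1{\sqrt{2\pi}}\min\big\{\E\|\w-\w^*\|^2\,\|\Delta M\|,\ \|\Delta M\|_*\big\}+C\eta^{1/5}.
\end{equation}
For each value of $\|\Delta M\|_*\in[0,2]$, the first term of \eqref{eq:01} is attained in the limit by examples with $\eta\to0$.
\end{theorem}

Inequality \eqref{eq:lip} has the shape of \eqref{eq:old}, with both $|\Gamma_l(\w^*)|$ and $C_1$ replaced by a term that vanishes with $\eta$. It also covers the unsmoothed hinge loss. Arccosine formulas for the Gibbs error are classical for inputs with independent coordinates \cite{opper,barbier}. Here the training inputs are arbitrary and the test coordinates may be dependent.

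\subsection{Analysis of Our Bounds}
We first record two published tools, and then prove the theorems in order. The sharpness claims are proved in Section~\ref{sec:compare}. Below, $\g,\g',\z$ are independent standard Gaussian vectors.

\begin{lemma}[Caffarelli \cite{caff}]\label{lem:caff}
The standard Gaussian measure conditioned on a convex set of positive measure is the law of $\Lambda(\g)$ for a $1$-Lipschitz map $\Lambda:\mathbb{R}^d\to\mathbb{R}^d$.
\end{lemma}

\begin{lemma}[Gaussian covariance formula {\cite[Section 2.9]{np}}]\label{lem:cov}
Let $f,h$ be Lipschitz with $\E f(\g)=0$, and let $U_f(\g)=\int_0^1\E_{\g'}\nabla f(t\g+\sqrt{1-t^2}\,\g')\,dt$. Then $\E[fh]=\E[\nabla h^TU_f]$ and $\E\|U_f\|^2\le\E f^2$.
\end{lemma}

The last inequality holds because $U_f=\nabla f/k$ and $\E\|\nabla f\|^2=k\E f^2$ on the $k$th Hermite component. We also use the Gaussian Poincar\'e inequality $\operatorname{Var}f(\g)\le\E\|\nabla f\|^2$, and the following consequence of Cauchy--Schwarz for complex-valued $f$:
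\begin{equation}\label{eq:cs}
\|E_D[f(\x)\x]\|^2\le\|M_D\|\,E_D|f|^2 .
\end{equation}

\paragraph{The worst case.} As usual in moment problems, we subtract a quadratic form and bound the oscillation (maximum minus minimum) of what remains. The difficulty is to do this without loss for every pair of directions.

\begin{lemma}\label{lem:cert}
Let $b>0$, $H(a)=\tanh^2(b\sqrt a/2)$, $a_0\in(0,1)$, $H_0=H(a_0)$ and $k=(1-a_0)H'(a_0)$. Suppose that $k\le H_0$. For all unit vectors $\e,\bu$, there is a symmetric $Q$ with $\|Q\|_*\le1-H_0+k$ such that
\[
F(\x)=\big(1-H((\e^T\x)^2)\big)(\bu^T\x)^2-\x^TQ\x
\]
has oscillation at most $H_0-a_0k$ on the unit ball.
\end{lemma}
\noindent\textbf{Proof:}
Let $G(a)=a/H(a)$. With $z=b\sqrt a/2$, the product formula for $\sinh$ gives
\[
G(a)=\frac4{b^2}\Big(z^2+\prod_{j\ge1}\big(1+z^2/(\pi j)^2\big)^{-2}\Big).
\]
The product is a decreasing log-convex function of $z^2$, with slope $-1/3$ at zero. Hence $G$ is convex and $2/3\le G'\le1$. Put
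\[
\gamma=G'(a_0)H_0\in(0,1),\quad v=(1-a_0)(1-\gamma),\quad \ell(a)=1+\gamma\frac{a-a_0}{a_0},\quad L=\ell(1)=\frac{1-v}{a_0}\ge1 .
\]
Differentiating $H=a/G$ gives $k=H_0v/a_0$, so the hypothesis says $v\le a_0$. Since also $v\le1-a_0$, we have $v\le1/2$.

By continuity, it suffices to bound $F$ when $a=(\e^T\x)^2\in(0,1)$. Let $\theta=(a-a_0)/(1-a)$. Since $\ell$ is affine and positive, $(1-a)(1+\theta L)=(1-a_0)\ell(a)>0$. The tangent inequality $G(a)\ge G(a_0)\ell(a)$ becomes
\begin{equation}\label{eq:tangent}
H(a)-H_0\le\frac{k(a-a_0)}{(1-a_0)\ell(a)}=\frac{k\theta}{1+\theta L}.
\end{equation}
Choose coordinates with $\e=\e_1$ and $\bu=c\e_1+s\e_2$. Let $p=cx_1$ and $r=sx_2$, so that $p^2=c^2a$ and $r^2\le s^2(1-a)$. Define
\[
\x^TQ\x=(1-H_0)(p+r)^2+kr^2-(k/L)p^2 .
\]
The triangle inequality gives $\|Q\|_*\le1-H_0+ks^2+kc^2/L\le1-H_0+k$. Moreover,
\[
F=(H_0-H(a))(p+r)^2-kr^2+(k/L)p^2 .
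\]
For the lower bound, \eqref{eq:tangent} and $s^2\ge r^2/(1-a)$ give
\[
F+(1-a_0)ks^2\ge k\Big(\frac{p^2}L+\theta r^2-\frac{\theta(p+r)^2}{1+\theta L}\Big)=\frac{k(p-\theta Lr)^2}{L(1+\theta L)}\ge0 .
\]
For the upper bound, the inequality $2H_0p(p+r)-H(a)(p+r)^2\le H_0^2p^2/H(a)$ gives
\[
F\le(H_0-k)s^2+c^2\chi(a),\qquad \chi(a)=H_0^2G(a)-(H_0-k/L)a .
\]
The function $\chi$ is convex, so we check the endpoints. First, $\chi(0)\le H_0^2G(a_0)=H_0a_0\le H_0(1-v)$. Next, $G'\le2G'(a_0)$ gives $H_0G(1)\le a_0+2\gamma(1-a_0)=2-a_0-2v$. Therefore
\[
\chi(1)/H_0\le1-a_0-2v+\frac v{1-v}\le1-a_0\le1-v .
\]
Thus $\chi\le H_0(1-v)=H_0-a_0k$. The resulting upper and lower bounds on $F$ differ by $(H_0-a_0k)(s^2+c^2)$.
\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:worst}:}
The function $l''(z)=\frac14(1-\tanh^2(z/2))$ is even. So for unit vectors $\e,\bu$ and $0<b\le B$,
\begin{equation}\label{eq:hess}
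4\,\bu^T\nabla^2\Gamma(b\e)\bu=E_{S-T}\big[\big(1-H((\e^T\x)^2)\big)(\bu^T\x)^2\big].
\end{equation}
If $\delta=\tau$, the absolute value is at most $\tau=\Phi$, because the integrand lies in $[0,1]$. Otherwise let $a_0$ maximize $(1-a)H(a)$ on $[\delta/\tau,1]$. Then $0<a_0<1$ and $k\le H_0$, with equality unless $a_0=\delta/\tau$. By Lemma~\ref{lem:cert}, the absolute value of \eqref{eq:hess} is at most
\[
\delta(1-H_0+k)+\tau(H_0-a_0k)=\delta+\tau(1-a_0)H_0+(H_0-k)(\tau a_0-\delta).
\]
The last term is zero, and the rest is at most $\Phi$ because $H$ increases with $b$. The case $b=0$ follows by continuity. Taylor's formula on the segment from $\w^*$ to $\w$ proves \eqref{eq:worst}. The stated bound on $\Phi$ follows from $\tanh z\le\min\{1,z\}$.
\hfill$\Box$

\paragraph{Arbitrary classifiers.} Fix one domain, and write $M=M_D$ and $\mu=\|M\|$. Note that $\tr M=1$ and $\|M\|_F^2\le\mu$. Define
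\[
\phi(\bv)=E_D\,e^{i\bv^T\x},\qquad c(\bv)=E_D[\x e^{i\bv^T\x}],\qquad R(\bv)=c(\bv)-i\phi(\bv)M\bv .
\]
For centered Gaussian features $R$ would vanish. We show that a random vector is nearly orthogonal to all the vectors $R(\bv)$ at once. The reason is that $R(\bv)$ can be recovered from a very noisy copy of $\bv$, which carries little information. The final information bound follows the method of Russo and Zou \cite{russo}.

\begin{lemma}\label{lem:width}
If $d\to\infty$, $\mu=O(1/d)$ and $\beta_D\to0$, then $\E\sup_{\|\bv\|\le L\sqrt d}|\g^TR(\bv)|\to0$ for every fixed $L$.
\end{lemma}
\noindent\textbf{Proof:}
All estimates are uniform over $\|\bv\|\le L\sqrt d$. By \eqref{eq:cs}, $\|R(\bv)\|\le\sqrt\mu+\mu L\sqrt d\le A/\sqrt d$ for a constant $A$. Fix $\sigma>0$, and put $\y=\bv+\sigma\z$ and $\kappa=e^{-\sigma^2/2}$. Since $\|\x\|=1$, we have $\E_\z\phi(\y)=\kappa\phi(\bv)$ and $\E_\z c(\y)=\kappa c(\bv)$. The Poincar\'e inequality and \eqref{eq:cs} give
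\[
\E_\z|\phi(\y)-\kappa\phi(\bv)|^2\le\sigma^2\mu .
\]
For real $f$ with $|f|\le1$, the matrix $E_D[(\x\x^T-M)f(\x)]$ has spectral norm at most $2\mu$ and, by duality, trace norm at most $\beta_D$. Hence $J(\y)=E_D[(\x\x^T-M)e^{i\y^T\x}]$ satisfies $\|J(\y)\|_F^2\le4\mu\beta_D$. The map
\[
V(\z)=c(\y)-\kappa c(\bv)-i\sigma\kappa\phi(\bv)M\z
\]
has mean zero and Jacobian $i\sigma[J(\y)+(\phi(\y)-\kappa\phi(\bv))M]$. The Poincar\'e inequality gives $\E_\z\|V\|^2\le2\sigma^2\mu(4\beta_D+\sigma^2\mu)=o(1/d)$. Now
\[
R(\y)-\kappa R(\bv)=V(\z)-i\big(\phi(\y)-\kappa\phi(\bv)\big)M\y ,
\]
and $\E_\z\|M\y\|^2=O(1/d)$. Let $W(\y)$ be the projection of $R(\y)/\kappa$ onto the ball of radius $A/\sqrt d$ in $\mathbb{C}^d$. This ball contains $R(\bv)$, so
\begin{equation}\label{eq:recover}
\E_\z\|W(\y)-R(\bv)\|=o(d^{-1/2}).
\end{equation}

Let $\bv=\bv(\g)$ be a measurable maximizer of $|\g^TR(\bv)|$. By \eqref{eq:recover}, the expected supremum is at most $\E|\g^TW(\y)|+o(1)$. Let $P$ be the law of $(\g,\y)$ and $P_0$ that of $(\g,\sigma\z)$. Then $\mathrm{KL}(P\|P_0)=\E\|\bv\|^2/(2\sigma^2)\le L^2d/(2\sigma^2)$. For fixed $\y$, the function $f=d|\g^TW(\y)|^2/(4A^2)$ is a nonnegative quadratic form in $\g$ of trace at most $1/4$. By convexity, $E_{P_0}e^f\le\E e^{N^2/4}=\sqrt2$. The entropy inequality $E_Pf\le\mathrm{KL}(P\|P_0)+\log E_{P_0}e^f$ now gives
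\[
\E|\g^TW(\y)|^2\le2A^2L^2/\sigma^2+O(1/d).
\]
The constant $A$ does not depend on $\sigma$. Let $d\to\infty$ and then $\sigma\to\infty$.
\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:all}:}
(a) Multiplying $\x$ by an independent random sign changes neither $M_D$, $\beta_D$ nor, for almost every $\w^*$, the law of $y^*\w^T\x$. We may therefore study this law for symmetric domains, where (ii) says that the laws of $\w^T\x$ merge.

Let $\rho_D=\w^TM_D\w^*$ and $\Psi_D(s,t)=\phi(s\w+t\w^*)$. In probability, $\|\w^*\|^2/d\to1$ and $\w^{*T}M_D\w^*\to1$. Also, $\rho_D$ and $\w^TM_D\w$ are bounded with probability tending to one. Differentiation gives
\[
\partial_t\Psi_D=-(s\rho_D+t\,\w^{*T}M_D\w^*)\Psi_D+i\,\w^{*T}R(s\w+t\w^*).
\]
By Lemma~\ref{lem:width}, the last term tends to zero in probability, uniformly on bounded sets of $(s,t)$. Solving the equation gives, in the same sense,
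\begin{equation}\label{eq:factor}
\Psi_D(s,t)-\Psi_D(s,0)\,e^{-\rho_Dst-t^2/2}\to0 .
\end{equation}

Convergence in probability can be tested along almost surely convergent subsequences, so we may fix an outcome on which these limits and bounds hold. The pairs $(\w^T\x,\w^{*T}\x)$ have bounded second moments. Every subsequence thus has a further one along which, for both $D$, the pair converges in law to some $(a_D,b_D)$ and $\rho_D\to\bar\rho_D$. Replacing $t$ by $t-\bar\rho_Ds$ in \eqref{eq:factor} shows that
\begin{equation}\label{eq:indep}
b_D\text{ is standard normal and independent of }a_D-\bar\rho_Db_D .
\end{equation}
For Lipschitz $l$, the function $l(\sgn(b)a)$ has linear growth and is continuous off $\{b=0\}$. Its expectations therefore converge.

If (i) and (ii) hold, then \eqref{eq:factor} shows that the two limit laws coincide, so $\Gamma_l(\w)\to0$. If moreover $\bar\rho_S\ne0$, then $a_S$ has a density by \eqref{eq:indep}. Since $\epsilon_D(\w)$ lies between the probabilities of $\{y^*\w^T\x<0\}$ and $\{y^*\w^T\x\le0\}$, the two errors have the same limit.

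Conversely, suppose that the gaps vanish for the countable family $l(z)=z$ and $l(z)=\cos(sz)$, $s\in\mathbb{Q}$. By \eqref{eq:indep}, the mean of $\sgn(b_D)a_D$ is $\sqrt{2/\pi}\,\bar\rho_D$, so $\bar\rho_S=\bar\rho_T$. The cosines show that the symmetric variables $a_S$ and $a_T$ have the same law. This proves (i) and (ii).

(b) We combine the identity $l(z)=\psi(z)-z/2$ (see \cite{patrini}) with the usual linearization of the labels (see \cite{plan}). Let $\zeta(z)=\sgn(z)-\sqrt{2/\pi}\,z$. The expression inside the absolute value equals $-\frac12\w^TE_{S-T}[\zeta(\x^T\w^*)\x]$. With $t=\x^T\x'$, the Gaussian arcsine formula gives $\E[\zeta(\x^T\w^*)\zeta(\x'^T\w^*)]=\frac2\pi(\arcsin t-t)$. The left side of (b) therefore equals
\[
\frac1{2\pi}\iint t(\arcsin t-t)\,d(S-T)(\x)\,d(S-T)(\x').
\]
The integrand lies between $0$ and $(\pi/2-1)t^4$. Discard the two nonpositive cross terms, and use $(\pi/2-1)/(2\pi)<1/10$.
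\hfill$\Box$

\paragraph{The Gibbs classifier.} Given the training data, $\w$ and $\w^*$ are independent draws from the posterior, which is a Gaussian measure conditioned on a convex cone. In particular, $\w\sim\mathcal N(0,I_d)$ unconditionally. Write $\E_0$ for expectation given the training data. Let $\m$ and $\Sigma$ be the posterior mean and covariance. By Lemma~\ref{lem:caff}, the posterior and its product with itself satisfy the Poincar\'e inequality with constant $1$. Hence $0\preceq\Sigma\preceq I$, and
\[
q=q_D=\tr(\Sigma M_D)\in(0,1].
\]
The next lemma is a central limit theorem for an inner product, in the spirit of \cite{jlv,liu}. It uses a bounded Stein kernel, as in \cite{chatterjee,fathi}.

\begin{lemma}\label{lem:clt}
Let $\varphi_\x(r)=\E_0\,e^{ir(\w-\m)^T\x}$. For all $r\ge0$, we have $E_D|\varphi_\x(r)-e^{-qr^2/2}|\le\eta r^2$.
\end{lemma}
\noindent\textbf{Proof:}
Write $\xi=\w-\m=\Lambda(\g)-\m$. For $f=\xi^T\x$, Lemma~\ref{lem:cov} gives $U_f=U(\g)\x$, where the matrix $U$ is an average of transposed Jacobians of $\Lambda$. Put $K=\Lambda'(\g)U(\g)$, so that $\|K\|\le1$. The same lemma gives
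\[
\E_0[\x^TK\x]=\x^T\Sigma\x,\qquad \E_0(\x^TK\x)^2\le\x^T\Sigma\x,\qquad
\varphi_\x'(r)=-r\,\E_0[\x^TK\x\,e^{ir\xi^T\x}].
\]
Thus $\omega=\tr(KM)=E_D[\x^TK\x]$ has $\E_0\omega=q$ and $\E_0\omega^2\le q$. Also $\varphi_\x'+qr\varphi_\x=-r(A_\x+B_\x)$, where
\[
A_\x=\E_0[(\x^TK\x-\omega)e^{ir\xi^T\x}],\qquad B_\x=\E_0[(\omega-q)e^{ir\xi^T\x}].
\]
By the definition of $\beta_D$, we have $E_D|A_\x|\le\beta_D$. Choose $\vartheta(\x)$ of modulus one with $\vartheta(\x)B_\x=|B_\x|$, and let $h(\xi)=E_D[\vartheta(\x)e^{ir\xi^T\x}]$. By \eqref{eq:cs} and the Poincar\'e inequality, $h$ has posterior variance at most $r^2\mu$. Hence $E_D|B_\x|=\E_0[(\omega-q)h]\le r\sqrt{q\mu}$. Solving the differential equation yields
\[
E_D|\varphi_\x(r)-e^{-qr^2/2}|\le(\beta_D+r\sqrt{q\mu})\int_0^re^{-q(r^2-s^2)/2}s\,ds .
\]
The integral is at most $r^2/2$ and at most $1/q$, hence also at most $r/\sqrt{2q}$. The claim follows.
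\hfill$\Box$

\medskip
Let $Z_1,Z_2$ be jointly Gaussian standard variables with correlation $1-q$, and let $E_q$ denote expectation over them with $q$ fixed.

\begin{lemma}\label{lem:orthant}
For every $t\in\mathbb{R}$,
\[
\E\big|E_D[\sgn(\w^T\x-t)\,y^*]-E_{q}[\sgn(Z_1-t)\sgn Z_2]\big|\le14\,\eta^{1/4}.
\]
\end{lemma}
\noindent\textbf{Proof:}
We may assume $\eta\le1$. Put $\sigma=\eta^{1/4}$, $\nu=\sqrt{\sigma^2+q}$, and
\begin{equation}\label{eq:smooth}
s_\sigma(u)=\E\sgn(u+\sigma N)=\frac2\pi\int_0^\infty\frac{\sin ru}r\,e^{-\sigma^2r^2/2}\,dr .
\end{equation}
Let $f(u)=s_\nu(u-t)s_\nu(u)$. Call the two quantities in the statement $I_0$ and $I_5$, and insert
\[
I_1=E_D[s_\sigma(\w^T\x-t)s_\sigma(\w^{*T}\x)],\quad I_2=\E_0I_1,\quad I_3=E_Df(\m^T\x),\quad I_4=E_q[s_\sigma(Z_1-t)s_\sigma(Z_2)].
\]

\emph{Smoothing.} We have $\int|\sgn-s_\sigma|=2\sigma\sqrt{2/\pi}$. For fixed $\x$, both scores are unconditionally standard normal. So $\E|I_0-I_1|$ and $|I_4-I_5|$ are each at most $4\sigma/\pi$.

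\emph{Concentration.} Since $|s_\sigma'|\le1/\sigma$, inequality \eqref{eq:cs} and the Poincar\'e inequality for the product posterior give $\E|I_1-I_2|\le\sqrt2\,\eta/\sigma$.

\emph{Posterior fluctuations.} By conditional independence, $I_2=E_D[\E_0s_\sigma(\w^T\x-t)\cdot\E_0s_\sigma(\w^T\x)]$. Lemma~\ref{lem:clt} and \eqref{eq:smooth} give, for every $t$,
\[
E_D|\E_0s_\sigma(\w^T\x-t)-s_\nu(\m^T\x-t)|\le\frac{2\eta}{\pi\sigma^2}.
\]
Hence $|I_2-I_3|\le4\eta/(\pi\sigma^2)$.

\emph{The posterior mean.} We recover the law of $\m^T\x$ by deconvolution. Let
\[
b(r)=|E_De^{ir\m^T\x}-e^{-(1-q)r^2/2}|\le2 .
\]
Since $\w$ is unconditionally Gaussian, $\E|E_De^{ir\w^T\x}-e^{-r^2/2}|\le r\sqrt\mu$ for $r\geq0$. Combining this with Lemma~\ref{lem:clt} gives $\E[e^{-qr^2/2}b(r)]\le\eta(r+r^2)$. As $b\le2$, Cauchy--Schwarz yields
\begin{equation}\label{eq:deconv}
\E[e^{-qr^2/4}b(r)]\le\sqrt{2\eta(r+r^2)} .
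\end{equation}
The function $1-f$ is a Schwartz function, and $s_\nu'$ is twice the density of $\nu N$. So each of the two terms of $f'$ has a Fourier transform of modulus
\[
2\big|E_{N,N'}[\sgn(\nu(N+N')\pm t)\,e^{-ir\nu N}]\big|\le2e^{-\nu^2r^2/4}.
\]
Here we split $N$ into the independent variables $(N+N')/2$ and $(N-N')/2$, and integrated out the second. Thus the Fourier transform of $1-f$ is bounded by $4e^{-\nu^2r^2/4}/|r|$. Since $I_4=E_Nf(\sqrt{1-q}\,N)$, Fourier inversion and \eqref{eq:deconv} give
\[
\E|I_3-I_4|\le\frac{4\sqrt{2\eta}}\pi\int_0^\infty(r^{-1/2}+1)e^{-\sigma^2r^2/4}\,dr\le\frac{8\sqrt\eta}\sigma .
\]
The five errors sum to at most $(12/\pi+\sqrt2+8)\eta^{1/4}\le14\eta^{1/4}$.
\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:gibbs}:}
Lemma~\ref{lem:orthant} at $t=0$ gives
\begin{equation}\label{eq:formula}
\E\Big|\epsilon_D(\w)-\frac1\pi\arccos(1-q_D)\Big|\le7\eta^{1/4}.
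\end{equation}
Since $\tr\Delta M=0$ and $\|\Sigma-I/2\|\le1/2$,
\begin{equation}\label{eq:q}
|q_S-q_T|=|\tr(\Sigma\Delta M)|\le\min\{\tr(\Sigma)\|\Delta M\|,\ \tfrac12\|\Delta M\|_*\}.
\end{equation}
On $[0,1]$, the function $\arccos(1-q)$ is increasing and concave and vanishes at zero. Its values at $q_S$ and $q_T$ therefore differ by at most its value at $|q_S-q_T|$. This proves \eqref{eq:01}.

For \eqref{eq:lip}, let $l_e$ and $l_o$ be the even and odd parts of $l$. Both are $1$-Lipschitz, and
\[
l(\sgn(b)a)=l_e(a)+\frac12\int_0^\infty l_o'(t)\,[\sgn(a-t)+\sgn(a+t)]\sgn(b)\,dt .
\]
Let $\mathcal L(q)=E_q\,l(\sgn(Z_2)Z_1)$. Apply the Gaussian Poincar\'e inequality to the even part, and Lemma~\ref{lem:orthant} to the range $t\le t_0$. The range $t>t_0$ contributes at most $(|a|-t_0)_+$. Hence
\[
\E|E_D\,l(y^*\w^T\x)-\mathcal L(q_D)|\le\eta+14t_0\eta^{1/4}+2\E|N|^5/t_0^4 .
\]
Since $\eta\le3$, the choice $t_0=\eta^{-1/20}$ makes this $O(\eta^{1/5})$. Gaussian integration by parts gives
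\[
\Big|\frac d{dq}E_q[l_o(Z_1)s_\sigma(Z_2)]\Big|=|E_q[l_o'(Z_1)s_\sigma'(Z_2)]|\le\E s_\sigma'(N)\le\sqrt{2/\pi}.
\]
Letting $\sigma\to0$ shows that $\mathcal L$ is $\sqrt{2/\pi}$-Lipschitz. Now use \eqref{eq:q} and $\E\tr\Sigma=\frac12\E\|\w-\w^*\|^2$.
\hfill$\Box$

\section{Examples and Sharpness Results}
\subsection{Distributions}\label{sec:dist}
Three families illustrate the concentration condition. It suffices to consider symmetric $A$ with $\|A\|\le1$.

First, let the coordinates be independent fair signs times $\sqrt{M_{ii}}$. Then $\operatorname{Var}(\x^TA\x)=2\sum_{i\ne j}A_{ij}^2M_{ii}M_{jj}$, so $\beta_D\le\sqrt{2\|M\|}$. Also $E_{D\otimes D}(\x^T\x')^4\le3\|M\|^2$. For two such domains with $\|M_D\|=O(1/d)$, the error in Theorem~\ref{thm:all}(b) is of order at most $d^{-1/2}$, uniformly over $\|\w\|\le\sqrt d$.

Second, let $\x$ have independent entries $\pm k^{-1/2}$ on a uniformly random set of $k$ coordinates, and zeros elsewhere. The diagonal and off-diagonal parts of $\x^TA\x$ are uncorrelated, with variances at most $1/k$ and $2/d$. Thus $M=I/d$ and $\beta_D\le\sqrt{3/k}$, which vanishes however slowly $k$ grows.

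Third, let $\x=X/\|X\|$, where $E\|X\|^2=1$ and $X$ has Poincar\'e constant $c$. Then $\operatorname{Var}(X^TAX)\le4c$ and $|\x^TA\x-X^TAX|\le|1-\|X\|^2|$, so $\beta_D\le8\sqrt c$. For Gaussian $X$ with covariance $I/d$ we have $c=1/d$. For any centered log-concave $X$ with that covariance, $c=O((\log d)/d)$ \cite{klartag}.

\subsection{Comparison and Analysis}\label{sec:compare}
\paragraph{The linear term is needed.} In the plane, let $S$ have a smooth density supported near $(\frac12,\frac12)$, and let $T$ be its reflection in the first axis. Take $\w^*=\e_1$ and $\w=\e_1+t\e_2$. Then $\Gamma(\w^*)=0$ and $\partial_2\Gamma(\w^*)=2E_S[l'(x_1)x_2]<0$. The left side of \eqref{eq:old} is of order $|t|$, while the right side is $O(t^2)$. So \eqref{eq:old} does not hold as printed.

\paragraph{Theorem~\ref{thm:worst} is exact.} Let $a$ attain the maximum in $\Phi$, and put $a'=a-\delta/\tau$. Both domains put mass $1-\tau$ at the origin. The source puts mass $\tau a'$ evenly on $\pm\e_1$ and $\tau(1-a')$ evenly on $\pm\e_2$. The target puts mass $\tau$ evenly on the points $\pm\sqrt a\,\e_1\pm\sqrt{1-a}\,\e_2$. The total variation distance is $\tau$, and $\|\Delta M\|=\delta$.

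Take $\w^*=b\e_1$ with $b=\sqrt{B^2-t^2}$, and $\w=\w^*+t\e_2$. The linear term vanishes by symmetry in $x_2$. The function $s\mapsto l(b\sqrt s)$ is convex and decreasing and $a'\le a$, so $\Gamma(\w^*)\ge0$. By \eqref{eq:hess},
\[
4\,\partial_2^2\Gamma(B\e_1)=\tau(1-a')-\tau(1-a)\big(1-\tanh^2(B\sqrt a/2)\big)=\Phi .
\]
Hence $(|\Gamma(\w)|-|\Gamma(\w^*)|)/t^2\to\Phi/8$ as $t\to0$.

\paragraph{The leading term of \eqref{eq:01} is exact.} Fix $p\in[0,1]$ and let $d=2k$. The source is uniform on the unit sphere of the first $k$ coordinates. The target has independent fair signs, with magnitudes $\sqrt{(1-p)/k}$ on those coordinates and $\sqrt{p/k}$ on the others. Then $\|\Delta M\|_*=2p$ and $\eta=O(k^{-1/2})$. Train on $n$ source samples. Halfspaces have finite VC dimension and $\w$ is consistent, so $\E\epsilon_S(\w)\le1/k$ for large $n$. The last $k$ coordinates of the posterior remain standard Gaussian, so $q_T\ge p$. By \eqref{eq:formula},
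\[
\E[\epsilon_T(\w)-\epsilon_S(\w)]\ge\frac1\pi\arccos(1-p)-O(k^{-1/8}).
\]

\paragraph{Concentration cannot be dropped.} Let $S$ be uniform on $\{\pm\e_1,\dots,\pm\e_d\}$ and $T$ uniform on $\{\pm d^{-1/2}\}^d$. Then $M_S=M_T=I/d$, and the Gibbs scores are asymptotically standard normal on both domains. Train on all the $\e_i$. Then $\epsilon_S(\w)=0$ and $\Sigma=(1-2/\pi)I$. The proof of \eqref{eq:formula} uses only the domain $D$, so it applies to $T$ and gives $\epsilon_T(\w)\to\frac1\pi\arccos\frac2\pi>0.28$ in probability.

\section{Conclusions}
We determined how much second moment alignment guarantees for linear classifiers. In the worst case it leaves a residual, whose exact value for the logistic loss is given by Theorem~\ref{thm:worst}. For concentrated high-dimensional features and a random labeling direction, the second moments and the unlabeled scores determine the gap of every classifier. For the Gibbs algorithm the second moments suffice, even for the 0-1 loss. Theorem~\ref{thm:all}(a) comes without a rate, and we do not claim that the exponents of $\eta$ in Theorem~\ref{thm:gibbs} are optimal.

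\end{document}
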